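# Worst-Case Conditioning of Gaussian Kernel Dictionaries With Bounded Coherence

Claude

*Autonomous unpublished manuscript*

***Abstract*—The coherence criterion sparsifies a kernel model with pairwise tests only. Its usual guarantee of stable linear independence requires $(m-1)\mu<1$, where $m$ is the dictionary size and $\mu$ the coherence, and practical dictionaries violate this condition. In this paper, we determine what coherence guarantees for large Gaussian dictionaries. For any fixed $\mu\in(0,1)$, the smallest Gram eigenvalue and the approximate linear dependence error are at least $\exp(-O((\log m/\log\log m)^2))$, uniformly in the input dimension. The order of the exponent is optimal when the dimension is at least $\log m/\log\log m$. Over an explicit range of parameters, we find the worst-case exponent up to absolute constants, jointly in size, coherence and dimension. We apply the result to noise-free kernel adaptive filtering and to other radial kernels. Finally, we consider equal-weight mixtures of $m$ identity-covariance Gaussians, with separation $\Delta$ between $1/\log m$ and $c\sqrt{\log m}$ and dimension between $\log m$ and a fixed power of $m$. Locating their means takes $m^{\Theta(T/\log^2T)}$ samples, where $T=2\Delta^{-2}\log m$.**

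***Index Terms*—Adaptive filters, coherence, Gaussian mixtures, Gram matrices, kernel methods.**

## I. Introduction

ONLINE kernel methods must decide which inputs to keep in their model. The approximate linear dependence test of Engel, Mannor, and Meir [1] keeps a kernel function if it is far from the span of those already stored. Its cost is quadratic in the dictionary size $m$. Richard, Bermudez, and Honeine [2] proposed to check only that the correlation with each stored function is at most $\mu$. This test has linear cost, and they built the kernel normalized LMS (KNLMS) and kernel affine projection (KAP) algorithms on it.

The theoretical case for this substitution is that a bound on pairwise correlations also bounds the distance from each atom to the span of the others. This is proved in [2] when $(m-1)\mu<1$. Yet the first experiment of that paper has $\mu=0.5$ and $m\approx21$. Interpolation theory provides bounds for all $m$, but for the Gaussian kernel they decay exponentially in the square of the input dimension [4], [5]. In time series prediction, that dimension is the number of lags and may be large. It is therefore natural to ask how close to singular a dictionary can be when it has passed every pairwise test.

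In this paper, we answer this question for the Gaussian kernel, up to constant factors in the exponent. At fixed coherence, the worst smallest eigenvalue over all dimensions is

$$\exp\left(-\Theta\left((\log m/\log\log m)^2\right)\right). \tag{1}$$

Coherence thus excludes exponential ill-conditioning, but does not ensure polynomial conditioning. In terms of the exponent, a dictionary in any dimension is no worse than the worst one in dimension $\log m/\log\log m$.

The same estimate answers a question in statistics. Regev and Vijayaraghavan [7] showed that separation of order $\sqrt{\log m}$ is the threshold for learning $m$ spherical Gaussians from polynomially many samples in high dimension. We obtain the order of the exponent of the sample complexity below that threshold, down to separation $1/\log m$. This result concerns the number of samples, and no efficient algorithm is claimed.

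Section II reviews earlier bounds and states the main theorem. Section III proves the dimension-free lower bound, and Section IV shows that the coherence rule itself produces dictionaries that attain it. Section V presents the applications.

## II. Coherence and Conditioning in RKHS

### A. Gaussian Dictionaries

After rescaling the inputs, the Gaussian kernel on $\mathbb R^\ell$ is $\kappa(u,v)=\exp(-\|u-v\|^2/2)$. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS). An *$(m,\mu)$-dictionary* is a set of at most $m$ atoms $\kappa(\cdot,u_i)$ with $\kappa(u_i,u_j)\le\mu<1$ for $i\ne j$. Equivalently, the centers are $\Delta$-separated:

$$\|u_i-u_j\|\ge\Delta,\qquad \Delta^2=2\log(1/\mu).$$

The Gram matrix $K=[\kappa(u_i,u_j)]$ is positive definite. We denote its smallest eigenvalue by $\lambda$. The smallest approximate linear dependence error is

$$\nu=\min_i\ \min_{\alpha:\,\alpha_i=1}\Big\|\sum_j\alpha_j\kappa(\cdot,u_j)\Big\|_{\mathcal H}^2 .$$

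Clearly $\nu\ge\lambda$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### B. A Brief Review of Known Bounds

The Geršgorin theorem gives $\lambda\ge1-(m-1)\mu$, which underlies the coherence bounds of [2] and [3].

In fixed dimension, bounds independent of $m$ go back to Narcowich and Ward [4]; see also [5, Ch. 12]. We shall use the version

$$\lambda\ge\tfrac12\,(2\pi\ell/\Delta^2)^{\ell/2}\exp(-\pi^2\ell^2/\Delta^2). \tag{2}$$

For completeness, we derive it by the method of Ingham [9]. Let $a=\Delta/(2\sqrt\ell)$, and let $w(x)=\prod_j\cos(\pi x_j/2a)$ on $[-a,a]^\ell$, with $w=0$ elsewhere. The translates in $v=\sum_i\alpha_iw(\cdot-u_i)$ do not overlap. Hence $\|v\|_2=\|\alpha\|\|w\|_2$ and $\|\nabla v\|_2=\Omega\|v\|_2$, with $\Omega=\pi\ell/\Delta$. By the Markov inequality, at least half of the spectral energy of $v$ lies in $\|\xi\|^2\le2\Omega^2$. Now (2) follows from $|\hat w|^2\le(2a)^\ell\|w\|_2^2$ and

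$$\alpha^\top K\alpha=(2\pi)^{-\ell/2}\int\Big|\sum_j\alpha_je^{-\mathrm i\langle\xi,u_j\rangle}\Big|^2e^{-\|\xi\|^2/2}\,d\xi .$$

The centers may span $m-1$ dimensions, in which case the exponent in (2) is of order $m^2$. The best earlier bound that we know to hold for all sizes and dimensions appears in [6, Sec. 4.1], in the wider setting of time-frequency shifts. At fixed separation, it has the form $\exp(-O(m\log m))$.

### C. The Main Result

Define

$$L=\log m,\qquad T=\frac{\log m}{\log(1/\mu)}=\frac{2L}{\Delta^2},\qquad d_*=\min\Big\{\ell,\ \frac{L}{\log T}\Big\}.$$

Thus $m=\mu^{-T}$, and the Geršgorin bound essentially covers $T\le1$.

*Theorem 1:* There are absolute constants $c,C>0$ such that the following statements hold whenever $2\le T\le m$.

(a) In every dimension, every Gaussian $(m,\mu)$-dictionary satisfies

$$\nu\ge\lambda\ge m^{-CT/\log^2T}. \tag{3}$$

(b) Suppose also that $d_*\ge C\Delta^2$. Then every Gaussian $(m,\mu)$-dictionary in $\mathbb R^\ell$ satisfies $\lambda\ge\exp(-Cd_*^2/\Delta^2)$, and some such dictionary satisfies $\nu\le\exp(-cd_*^2/\Delta^2)$.

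For fixed $\mu$ and $\ell\ge\log m/\log\log m$, all the hypotheses hold when $m$ is large. This gives (1) for both $\lambda$ and $\nu$. We have not optimized the constants, and the theorem is not meant as a numerical estimate for small dictionaries.

## III. A Dimension-Free Lower Bound

We first show that a nearly vanishing kernel expansion remains small when the kernel is narrowed and the coefficients are windowed. We then find a bandwidth at which a fractional power of the weighted Gram matrix is almost diagonal, which limits the possible cancellation. The commutator used for this purpose is related to the skew information of Wigner and Yanase [10]. Choosing a scale of slow growth by the pigeonhole principle is a familiar device in geometric group theory; see, e.g., [11].

Let $\alpha$ be an eigenvector of $K$ for $\lambda$, scaled and indexed so that $\alpha_1=\max_i|\alpha_i|=1$. Discard the atoms with $\alpha_i=0$, and translate the centers so that $u_1=0$. Put

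$$\mathcal E=\alpha^\top K\alpha,\qquad \beta_i=\alpha_ie^{-\|u_i\|^2/2}.$$

Then $\lambda\ge\mathcal E/m$, $|\beta_i|\le1$, and $\beta_1=1$. Since $T\ge\log^2T$, we may assume that $\mathcal E\le1$.

### A. Moment Tensors

Let $M_k=\sum_i\beta_iu_i^{\otimes k}$, where tensors carry the Euclidean norm. Expanding the exponential gives

$$\mathcal E=\sum_{i,j}\beta_i\beta_je^{\langle u_i,u_j\rangle}=\sum_{k\ge0}\frac{\|M_k\|^2}{k!}. \tag{4}$$

Inserting a factor $\|u_i\|^{2a}$ amounts to taking $a$ partial traces, each of which could cost a factor $\sqrt\ell$. The next proposition shows that together they cost at most $\sqrt m$.

*Proposition 1:* For integers $a,n\ge0$, the tensor $M_{a,n}=\sum_i\beta_i\|u_i\|^{2a}u_i^{\otimes n}$ satisfies

$$\|M_{a,n}\|^2\le m\,(2a+n)!\,\mathcal E .$$

*Proof:* Let $B$ be a unit tensor of order $n$, and consider the matrix

$$A=\sum_i\beta_i\langle B,u_i^{\otimes n}\rangle\,u_i^{\otimes a}(u_i^{\otimes a})^\top .$$

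Its trace is $\langle B,M_{a,n}\rangle$ and its rank is at most $m$. It is the contraction of $M_{2a+n}$ with $B$, so $\|A\|_F\le\|M_{2a+n}\|$. Therefore

$$|\langle B,M_{a,n}\rangle|\le\sqrt m\,\|A\|_F\le\sqrt m\,\|M_{2a+n}\|.$$

Maximize over $B$ and apply (4). ∎

### B. Changing the Bandwidth

Let $r_{ij}=\|u_i\|^2+\|u_j\|^2-\langle u_i,u_j\rangle\ge0$, and define the entire function

$$Q(z)=\frac1{m^2}\sum_{i,j}\beta_i\beta_je^{-zr_{ij}} .$$

For $t>0$, $Q(t)$ is the squared norm of the expansion with coefficients $m^{-1}\beta_ie^{-t\|u_i\|^2/2}$ and kernel $e^{-t\|u-v\|^2/2}$.

*Proposition 2:* For every $t\ge1$, we have $Q(t)\le\mathcal E^{1/(12t)}$.

*Proof:* By the multinomial formula,

$$\sum_{i,j}\beta_i\beta_jr_{ij}^k=\sum_{a+b+n=k}\frac{k!}{a!\,b!\,n!}(-1)^n\langle M_{a,n},M_{b,n}\rangle .$$

Proposition 1 bounds the modulus of each inner product by

$$m\mathcal E\sqrt{(2a+n)!\,(2b+n)!}\le m\mathcal E\sqrt{(2k)!}\le m\mathcal E\,2^kk!.$$

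The multinomial coefficients sum to $3^k$. The $k$th Taylor coefficient of $Q$ at zero is thus at most $6^k\mathcal E/m$ in modulus. Since $m\ge2$, we obtain $|Q(z)|\le\mathcal E$ for $|z|\le1/12$. We also have $|Q(z)|\le1$ for $\operatorname{Re}z\ge0$.

Consider the domain $\{\operatorname{Re}z>0,\ |z|>1/12\}$. Let $\omega(z)$ be $2/\pi$ times the angle subtended at $z$ by the segment $[-\mathrm i/12,\mathrm i/12]$. This bounded harmonic function equals one on the semicircle and zero on the rest of the boundary. The two-constants theorem [13], that is, the maximum principle for $\log|Q|-\omega\log\mathcal E$, gives $|Q|\le\mathcal E^{\omega}$ on the domain. Finally,

$$\omega(t)=\frac4\pi\arctan\frac1{12t}\ge\frac1{12t}.\qquad∎$$

### C. Fractional Powers of the Gram Matrix

We now separate the signs of the coefficients from their magnitudes. Let $S=\operatorname{diag}(\operatorname{sign}\beta_i)$, and define, for $t>0$, the positive definite matrix

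$$G(t)=\frac1m\Big[\,|\beta_i\beta_j|^{1/2}e^{-tr_{ij}}\Big]_{i,j}.$$

Writing $G$ for $G(t)$, we have

$$Q(2t)=\operatorname{tr}(SGSG). \tag{5}$$

Decompose $G=\sum_{k\ge0}G_k$ into the positive semidefinite matrices

$$(G_k)_{ij}=\frac1m|\beta_i\beta_j|^{1/2}e^{-t\|u_i\|^2-t\|u_j\|^2}\,\frac{t^k\langle u_i,u_j\rangle^k}{k!}.$$

Direct summation gives $\sum_k2^k\operatorname{tr}G_k=m^{-1}\sum_i|\beta_i|\le1$. In particular, the eigenvalues of $G$ lie in $(0,1]$.

For a unit vector $e$, put $g=e^\top Ge$. The numbers $\pi_k=e^\top G_ke/g$ form a probability distribution, and

$$\sum_k2^k\pi_k\le\frac1g,\qquad\sum_kk\,\pi_k\le\log_2\frac1g. \tag{6}$$

The second inequality follows from the first by the Jensen inequality. We use them to study

$$Z(t,\gamma)=\operatorname{tr}G(t)^\gamma,\qquad0<\gamma\le1.$$

Since $G_{11}=1/m$, we have

$$1/m\le Z(t,\gamma)\le m. \tag{7}$$

*Proposition 3:* For $t>0$ and $0<\gamma\le1$, we have $Z(t,\gamma/2)\le Z(t/8,\gamma/8)$.

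*Proof:* Let $G'=\sum_k8^{-k}G_k$. For every unit vector $e$, convexity of $x\mapsto x^{-3}$ and (6) give

$$e^\top G'e=g\sum_k\pi_k(2^k)^{-3}\ge g^4=(e^\top Ge)^4 .$$

By the Courant–Fischer theorem, each ordered eigenvalue of $G'$ is at least the fourth power of the corresponding eigenvalue of $G$.

Next, $G(t/8)=DG'D$ with $D=\operatorname{diag}(e^{7t\|u_i\|^2/8})\succeq I$. This matrix has the same eigenvalues as $G'^{1/2}D^2G'^{1/2}\succeq G'$. Raise the eigenvalues to the power $\gamma/8$ and sum. ∎

The next proposition shows that $G^{\gamma/2}$ is concentrated on nearby pairs of centers whenever $Z$ grows slowly.

*Proposition 4:* For $t>0$ and $0<\gamma\le1$, the matrix $F=G(t)^{\gamma/2}$ satisfies

$$\sum_{i,j}F_{ij}^2\|u_i-u_j\|^2\le\frac{6\gamma}{t}\,Z(t,\gamma)\log\frac{Z(t,\gamma/2)}{Z(t,\gamma)}. \tag{8}$$

*Proof:* For $1\le a\le\ell$, let $U_a$ be the diagonal matrix of the $a$th coordinates of the centers. Let $(e_p)$ be an orthonormal eigenbasis of $G$ with eigenvalues $g_p$, and put $w_{pq}=\sum_a(e_p^\top U_ae_q)^2$. The left-hand side of (8) equals

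$$\sum_a\|U_aF-FU_a\|_F^2=\sum_{p,q}\big(g_p^{\gamma/2}-g_q^{\gamma/2}\big)^2w_{pq}. \tag{9}$$

Since $t\langle u_i,u_j\rangle(G_k)_{ij}=(k+1)(G_{k+1})_{ij}$, we have

$$t\sum_aU_aGU_a=\sum_kkG_k.$$

Evaluating both quadratic forms at $e_p$ and using (6) yields

$$\sum_q\frac{g_q}{g_p}\,w_{pq}\le\frac1t\log_2\frac1{g_p}. \tag{10}$$

For $x\ge1$, concavity gives $0\le x^\gamma-1\le\gamma x$. Taking $x=(g_q/g_p)^{1/2}$, we obtain

$$\big(g_q^{\gamma/2}-g_p^{\gamma/2}\big)^2\le\gamma^2g_p^\gamma\,\frac{g_q}{g_p}\qquad\text{if }g_q\ge g_p.$$

By the symmetry of $w_{pq}$ and (10), expression (9) is at most

$$\frac{2\gamma^2}t\sum_pg_p^\gamma\log_2\frac1{g_p}.$$

Finally, the Jensen inequality with weights $g_p^\gamma/Z(t,\gamma)$ gives

$$\frac\gamma2\sum_p\frac{g_p^\gamma}{Z(t,\gamma)}\log\frac1{g_p}\le\log\frac{Z(t,\gamma/2)}{Z(t,\gamma)}.$$

The result follows because $4/\log2<6$. ∎

### D. Selection of the Scale

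At any single scale, (7) bounds the logarithm in (8) by $2L$. Proposition 3 makes about $\log T$ scales share this allowance.

*Proof of Theorem 1(a):* Set

$$J=\max\{1,\lfloor\log_{128}T\rfloor\},\qquad t_0=24T/J,\qquad Z_j=Z(8^{-j}t_0,\,8^{-j}).$$

Since $2\le T\le m$, we have $(\log T)/10\le J\le2L$. By (7), $Z_{2J}/Z_J\le m^2$. Hence some $j\in\{J,\ldots,2J-1\}$ satisfies $Z_{j+1}\le e^{2L/J}Z_j$.

Fix this $j$, and put $\gamma=8^{-j}$, $t=\gamma t_0$, and $Z=Z(t,\gamma)$. Proposition 3 gives

$$Z(t,\gamma/2)\le e^{2L/J}Z. \tag{11}$$

Note that $\gamma\le1/J$. Moreover, $t\ge192\,T/(J\,64^J)\ge1$. This is immediate if $J=1$, and otherwise follows from $J\,64^J\le128^J\le T$.

We now use the separation of the centers. By (8) and (11),

$$\sum_{i\ne i'}F_{ii'}^2\le\frac{12L}{Jt_0\Delta^2}\,Z=\frac Z4,\qquad\text{whereas}\qquad\sum_{i,i'}F_{ii'}^2=Z. \tag{12}$$

For $a>0$, define $\Phi(a)=\operatorname{tr}(SG^aSG^a)$. It has the two expressions

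$$\Phi(a)=\sum_{i,i'}S_{ii}S_{i'i'}\big((G^a)_{ii'}\big)^2=\sum_{p,q}(g_pg_q)^a(e_p^\top Se_q)^2 .$$

The first expression, together with (12) and (11), gives

$$\Phi(\gamma/2)\ge Z/2,\qquad\Phi(\gamma/4)\le Z(t,\gamma/2)\le e^{2L/J}Z .$$

The second shows that $\log\Phi$ is convex and nonincreasing. Extrapolating from $\gamma/4$ and $\gamma/2$ to $1$, we get

$$\begin{aligned}
\log\frac1{\Phi(1)}&\le\log\frac1{\Phi(\gamma/2)}+\frac4\gamma\log\frac{\Phi(\gamma/4)}{\Phi(\gamma/2)}\\
&\le\log(2m)+\frac4\gamma\Big(\log2+\frac{2L}J\Big)\le\frac{18L}{\gamma J}.
\end{aligned}$$

The last step uses $\log(2m)\le2L\le2L/(\gamma J)$ and $\log2\le2L/J$.

By (5), $\Phi(1)=Q(2t)$. Proposition 2 then yields

$$\log\frac1{\mathcal E}\le24\,t\log\frac1{Q(2t)}\le\frac{432\,t_0L}{J}\le\frac{CTL}{\log^2T}.$$

Since $\lambda\ge\mathcal E/m$ and $T\ge\log^2T$, this proves (3). ∎

## IV. Dictionaries That Attain the Bound

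Suppose that the coherence rule is applied to a sequence of inputs that is dense in a ball. The resulting centers are $\Delta$-separated, and the closed balls of radius $\Delta$ around them cover the ball. For a suitable radius, every such dictionary is nearly singular.

*Proposition 5:* Let $d\ge1$ be an integer with $\rho=d/(100\Delta^2)\ge200$. Put $R=\rho\Delta$ and $k=\lceil d\rho/6\rceil$. Let $u_1,\ldots,u_N$ be $\Delta$-separated points of the ball $\{u\in\mathbb R^d:\|u\|\le R\}$ whose closed $\Delta$-balls cover it. Then $\rho^d\le N\le(3\rho)^d$, and there is a vector $\alpha$ with $\max_i|\alpha_i|=1$ such that, for all $0<s\le1$,

$$\sum_{i,j}\alpha_i\alpha_je^{-s\|u_i-u_j\|^2/2}\le e^{-k/2}\le\exp\Big(-\frac{d^2}{1200\Delta^2}\Big). \tag{13}$$

*Proof:* Comparing volumes gives $\rho^d\le N\le(2\rho+1)^d$. The number of monomials of degree less than $k$ is

$$P=\binom{k-1+d}{d}\le\big(e(\rho/6+1)\big)^d\le(\rho/2)^d\le2^{-d}N. \tag{14}$$

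Hence some $\alpha$ with $\max_i|\alpha_i|=1$ satisfies $\sum_i\alpha_if(u_i)=0$ for every polynomial $f$ of degree less than $k$.

If $n<k$, each monomial of $\|u-v\|^{2n}$ has degree less than $k$ in $u$ or in $v$. The first $k$ Taylor terms of the exponential therefore contribute nothing to (13). Since $R^2=d\rho/100\le0.06k$, each Taylor remainder is at most

$$(2R^2)^k/k!\le(0.12e)^k\le e^{-k}$$

in modulus. The sum is thus at most $N^2e^{-k}$. Finally, $N^2\le(3\rho)^{2d}\le e^{d\rho/12}\le e^{k/2}$ because $\rho\ge200$. ∎

*Proof of Theorem 1(b):* The lower bound follows from (3) if $d_*=L/\log T$, and from (2) if $d_*=\ell$.

For the upper bound, take $d=\lfloor d_*\rfloor$. Since $T\le m$, we have $d_*\ge1$ and $d\ge d_*/2$. Thus $\rho\ge200$ when the constant in the hypothesis is large enough. Apply Proposition 5 to a maximal $\Delta$-separated subset of the ball, embedded in $\mathbb R^\ell$. We have $3\rho\le3T/(200\log T)\le T$, so $N\le T^d\le m$. Inequality (13) with $s=1$ gives the required bound on $\nu$. ∎

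The coherence rule accepts these atoms in any order. The atom that attains $\nu$ may therefore arrive last, and the bound also applies to the sequential test of [1].

## V. Applications

### A. Convergence Time of KNLMS and KAP

With a fixed dictionary, the KAP algorithm of [2] is

$$\hat\alpha_n=\hat\alpha_{n-1}+\eta H_n^\top(\epsilon I+H_nH_n^\top)^{-1}(y_n-H_n\hat\alpha_{n-1}),\qquad\hat\alpha_0=0 .$$

The rows of $H_n$ contain the values of the atoms at the last $p$ inputs, and $y_n$ contains the corresponding outputs. KNLMS is the case $p=1$. Let $0<\eta<2$ and $\epsilon>0$, and write $\hat\psi_n$ for the expansion with coefficients $\hat\alpha_n$.

*Proposition 6:* Fix an $(m,\mu)$-dictionary, and suppose that the outputs are noise-free values of a function $\psi$ in its span.

(a) If the inputs are drawn independently and uniformly from the centers, then KNLMS satisfies

$$\mathbb E\|\hat\psi_n-\psi\|_{\mathcal H}^2\le\frac m\lambda\exp\Big(-\frac{n\,\eta(2-\eta)\lambda^2}{m(\epsilon+m)}\Big)\|\psi\|_{\mathcal H}^2 .$$

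(b) There is a nonzero $\psi$ such that, for every input sequence, KAP satisfies $\|\hat\psi_n-\psi\|_{\mathcal H}\ge\|\psi\|_{\mathcal H}/2$ whenever $n\le\eta^{-1}\sqrt{\epsilon/(p\lambda)}$.

*Proof:* For (a), let $v$ be the coefficient error. A step with regressor $h$ decreases $\|v\|^2$ by at least $\eta(2-\eta)(h^\top v)^2/(\epsilon+m)$. Since $h$ is a uniformly chosen column of $K$, the conditional mean of $(h^\top v)^2$ is at least $\lambda^2\|v\|^2/m$. Iterate and use $\lambda I\preceq K\preceq mI$.

For (b), let the coefficients of $\psi$ form a unit eigenvector for $\lambda$. Then $|\psi(u)|\le\|\psi\|_{\mathcal H}=\sqrt\lambda$ for all $u$. Each step applies a matrix of norm at most one to $\hat\alpha_{n-1}$ and adds a vector of norm at most $\eta\sqrt{p\lambda}/(2\sqrt\epsilon)$. In the stated range, $\|\hat\alpha_n\|\le1/2$, and hence $\|\hat\psi_n-\psi\|_{\mathcal H}^2\ge\lambda/4$. ∎

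For fixed $\mu$, $\eta$, and $\epsilon$, consider the time KNLMS needs to reduce the relative mean-square error in (a) to $1/8$. Its worst case over dictionaries, dimensions, and targets is the reciprocal of (1). By (b), no fixed memory length makes this time polynomial in $m$.

### B. Other Radial Kernels

By Schoenberg's theorem [14], a continuous unit-norm radial kernel that is positive definite in every dimension and vanishes at infinity has the form

$$\kappa(u,v)=\int_{(0,\infty)}e^{-s\|u-v\|^2/2}\,d\sigma(s),$$

where $\sigma$ is a probability measure. We can identify the kernels of this class for which coherence ensures polynomial conditioning.

*Proposition 7:* Fix such a kernel and $\mu\in(0,1)$. Let $\Lambda(m)$ be the infimum of $\lambda$ over its $(m,\mu)$-dictionaries in all dimensions.

(a) For some $A$ and all large $m$, we have $\Lambda(m)\ge\exp(-A(\log m/\log\log m)^2)$.

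(b) A bound $\Lambda(m)\ge m^{-A}$ holds for some $A$ and all large $m$ if and only if $\sigma([s,\infty))\ge e^{-Ms}$ for some $M$ and all large $s$.

*Proof:* Coherence at most $\mu$ is equivalent to $\Delta$-separation, where $\Delta>0$ now depends on $\kappa$ and $\mu$. The Gram matrix is $\int K_s\,d\sigma(s)$, where the Gaussian Gram matrix $K_s$ has coherence at most $e^{-s\Delta^2/2}$. For (a), choose $s_0>0$ with $\sigma([s_0,\infty))>0$ and apply (3) to every $s\ge s_0$, with coherence bound $e^{-s_0\Delta^2/2}$.

For (b), the Geršgorin theorem gives $K_s\succeq I/2$ when $s\ge2\Delta^{-2}\log(2m)$. This proves sufficiency.

Suppose now that the tail condition fails, and fix a large $T_0$. There are arbitrarily large $s$ with $\sigma([s,\infty))\le\exp(-T_0^2\Delta^2s)$. Put $m=\lceil\exp(T_0s\Delta^2/2)\rceil$, so that $2\log m/(s\Delta^2)\in[T_0,2T_0]$. Use the construction in Theorem 1(b) with separation $\sqrt s\,\Delta$ and unrestricted dimension, and divide the centers by $\sqrt s$. Inequality (13) controls all scales up to $s$ with the same vector $\alpha$. Hence

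$$\Lambda(m)\le m^{-cT_0/\log^2T_0}+m^2\sigma([s,\infty))\le m^{-cT_0/\log^2T_0}+m^{2-T_0}.$$

Since $T_0$ is arbitrarily large, no polynomial bound holds. ∎

The Laplacian and inverse multiquadric kernels satisfy the tail condition. The Gaussian kernel does not.

### C. Learning Mixtures of Gaussians

Call a mixture $\sum_iw_i\mathcal N(u_i,I)$ on $\mathbb R^\ell$ *admissible* if it has at most $m$ components, $\Delta$-separated means, and weights at least $w$. For $\Delta=o(\sqrt{\log m})$, superpolynomially many samples are needed in high dimension [7]. Qiao *et al.* [8] nearly located the corresponding threshold in low dimension. Below the threshold, the earlier upper bounds that we know in unrestricted dimension are exponential in $m$; see [15] and the moment tensor approach of [12].

*Theorem 2:* There are absolute constants $c,C>0$ with the following property. Let $1/\log m\le\Delta\le c\sqrt{\log m}$ and $T=2\Delta^{-2}\log m$.

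(a) For every $\ell$ and $0<\delta\le1$, the set of means of an admissible mixture can be estimated within Hausdorff distance $\delta$, with probability at least $2/3$, from $(\ell/(w\delta))^C\,m^{CT/\log^2T}$ independent samples.

(b) If $\ell\ge\log m$, then at least $m^{cT/\log^2T}$ samples are needed to guarantee an error below $\Delta/2$ with probability $2/3$, even when all weights equal $1/m$.

*Proof:* Taking $c$ small forces both $m$ and $T$ to be large, while $T\le2L^3$.

*1) A function that separates two sets of means.* Let $\mathcal P$ and $\mathcal P'$ be admissible mixtures whose sets of means $X$ and $Y$ are at Hausdorff distance greater than $\delta$. After exchanging and translating them, we may assume that $0\in X$ and that a nearest point $y_1$ of $Y$ has $\|y_1\|>\delta$. The set $\{0\}\cup(Y\setminus\{y_1\})$ is then $\Delta/2$-separated.

Put $s=1/192$, and let $\|\cdot\|_s$ be the RKHS norm for the kernel $e^{s\langle u,v\rangle}$. Let $f_1$ be the minimum-norm interpolant equal to one at the origin and zero on $Y\setminus\{y_1\}$. Its squared norm is a diagonal entry of the inverse of the Gram matrix of this set for the kernel $e^{-s\|u-v\|^2/2}$. Theorem 1(a), with $768T\le m$ in place of $T$, gives $\|f_1\|_s^2\le m^{CT/\log^2T}$. The function

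$$f_2(u)=\frac{e^{-s\langle y_1,u\rangle/\|y_1\|}-e^{-s\|y_1\|}}{1-e^{-s\|y_1\|}}$$

equals one at the origin, vanishes at $y_1$, and has $\|f_2\|_s\le C/\delta$.

Set $b=2s$ and $f=f_1f_2$. The norm of a product, in the RKHS of the product kernel, is at most the product of the norms [16]. Therefore

$$f(0)=1,\qquad f|_Y=0,\qquad\|f\|_b^2\le C\delta^{-2}m^{CT/\log^2T}. \tag{15}$$

*2) An unbiased estimate of this function.* Write $f(u)=\sum_ja_je^{b\langle z_j,u\rangle}$ as a finite sum, and define

$$g(y)=\sum_ja_j\exp\big(b\langle z_j,y\rangle-3b^2\|z_j\|^2/2\big).$$

For $y\sim\mathcal N(u,3I)$, we have $\mathbb Eg(y)=f(u)$ and

$$\mathbb Eg(y)^2=\sum_{i,j}a_ia_je^{b\langle z_i+z_j,u\rangle}e^{3b^2\langle z_i,z_j\rangle}\le e^{2b\|u\|^2}\|f\|_b^2. \tag{16}$$

To check the inequality, use the reproducing property of $e^{(b/2)\langle\cdot,\cdot\rangle}$ at the point $2u$. It gives

$$\big[e^{b\langle z_i+z_j,u\rangle}\big]\preceq e^{2b\|u\|^2}\big[e^{(b/2)\langle z_i,z_j\rangle}\big].$$

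Then apply the Schur product theorem. Finally, note that $b/2+3b^2\le b$ and that $[e^{\theta\langle z_i,z_j\rangle}]$ increases with $\theta\ge0$ in the semidefinite order.

*3) Proof of (a).* One observation $y\sim\mathcal N(u,I)$ yields three independent observations $y^{(i)}\sim\mathcal N(u,3I)$. Indeed, draw independent $\zeta_1,\zeta_2,\zeta_3\sim\mathcal N(0,3I)$ with average $\bar\zeta$, and put $y^{(i)}=y+\zeta_i-\bar\zeta$.

Call $v\in X\cup Y$ *far* if $\|v\|^2\ge24\log(4m)$. Let $\mathcal A$ be the event that $\langle y^{(1)},v\rangle\le\|v\|^2/2$ for every far $v$. The Gaussian tail bound and a union bound show that $\mathcal A$ has probability at least $1/2$ when $u=0$. When $u$ is far, its probability is at most $e^{-\|u\|^2/24}$.

Consider the statistic

$$W=\mathbf 1_{\mathcal A}\,g(y^{(2)})\,g(y^{(3)}).$$

Given the component $u$, its mean is $\Pr_u(\mathcal A)f(u)^2\ge0$. Its mean is therefore at least $w/2$ under $\mathcal P$ and zero under $\mathcal P'$. Since $4b=1/24$, (16) bounds its second moment by $4m\|f\|_b^4$ for every component of either mixture. Randomization does not increase total variation, so the Cauchy–Schwarz inequality gives

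$$w^2/4\le16\,m\,\|f\|_b^4\,\mathrm{TV}(\mathcal P,\mathcal P').$$

By (15), it follows that

$$\mathrm{TV}(\mathcal P,\mathcal P')\ge\tau:=c\,w^2\delta^4m^{-CT/\log^2T}.$$

A mixture of at most $m$ axis-aligned Gaussians in $\mathbb R^\ell$ can be estimated within total variation $\varepsilon$, with probability at least $2/3$, from $m\ell\varepsilon^{-2}\operatorname{polylog}(m\ell/\varepsilon)$ samples [17]. Take $\varepsilon=\tau/3$, and output the means of any admissible mixture within $\tau/3$ of the estimate. On the success event, such a mixture exists and is within $2\tau/3$ of the true one. The two sets of means are then within distance $\delta$.

*4) Proof of (b).* We apply the pigeonhole method of [7] to the points of Proposition 5, with $d=\lfloor L/\log T\rfloor$. As before, $N\le m$. Associate with each subset of these points the sums over that subset of the $P$ monomials of degree less than $k$ in $u/R$. This vector lies in $[-N,N]^P$.

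Divide the cube into at most $(3Ne^{dk})^P$ cells of side at most $e^{-dk}$. Here $d\ge L/(4\log L)$, while $d$ and $k$ are bounded by a polynomial in $L$. By (14), for large $m$,

$$P\log_2(3Ne^{dk})\le2^{-d}N\log_2(3me^{dk})<N.$$

Two distinct subsets thus fall in the same cell. They have equal cardinality, because the constant monomial is included. Let $\alpha$ be the difference of their indicator vectors. Complete both subsets to $m$ points with the same distant, $\Delta$-separated points, and let $\mathcal P$ and $\mathcal P'$ be the equal-weight mixtures. Their sets of means are at Hausdorff distance at least $\Delta$.

The Cauchy–Schwarz inequality with respect to the standard Gaussian density gives

$$\begin{aligned}
4\,\mathrm{TV}(\mathcal P,\mathcal P')^2&\le\frac1{m^2}\sum_{i,j}\alpha_i\alpha_je^{\langle u_i,u_j\rangle}
=\frac1{m^2}\sum_{n\ge0}\frac1{n!}\Big\|\sum_i\alpha_iu_i^{\otimes n}\Big\|^2\\
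&\le e^{-2dk}\sum_{n<k}\frac{(dR^2)^n}{n!}+\sum_{n\ge k}\frac{R^{2n}}{n!}\le2e^{-k},
\end{aligned}$$

where we used $R^2\le0.06k$. An estimator with the stated guarantee distinguishes the two mixtures with probability at least $2/3$. It therefore needs at least $e^{k/2}/3$ samples. Since $k\ge d^2/(600\Delta^2)\ge cLT/\log^2T$, the result follows. ∎

For fixed $\Delta$ and $\delta<\Delta/2$, equal weights, and $\log m\le\ell\le m^{O(1)}$, the sample complexity is thus $\exp(\Theta((\log m/\log\log m)^2))$.

## VI. Conclusion

The coherence criterion was introduced to obtain the benefits of a linear dependence test from pairwise comparisons. For the Gaussian kernel and a fixed threshold, we have shown that it provides a quasi-polynomial guarantee in every dimension, and that the order of the exponent cannot be improved. The same law governs the worst-case convergence time of noise-free KNLMS on the dictionary centers, and the number of samples needed to resolve overlapping Gaussian components.

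Two questions remain open. The first is the leading constant in Theorem 1, for which the examples of Section IV suggest a connection with the density of high-dimensional sphere packings. The second is whether the sample complexity of Theorem 2 can be attained with comparable running time.

## References

[1] Y. Engel, S. Mannor, and R. Meir, "The kernel recursive least-squares algorithm," *IEEE Trans. Signal Process.*, vol. 52, no. 8, pp. 2275–2285, 2004.

[2] C. Richard, J. C. M. Bermudez, and P. Honeine, "Online prediction of time series data with kernels," *IEEE Trans. Signal Process.*, vol. 57, no. 3, pp. 1058–1067, 2009.

[3] P. Honeine, "Analyzing sparse dictionaries for online learning with kernels," *IEEE Trans. Signal Process.*, vol. 63, no. 23, 2015.

[4] F. J. Narcowich and J. D. Ward, "Norm estimates for the inverses of a general class of scattered-data radial-function interpolation matrices," *J. Approx. Theory*, vol. 69, 1992.

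[5] H. Wendland, *Scattered Data Approximation*. Cambridge, U.K.: Cambridge Univ. Press, 2005.

[6] "Linear dependence of time-frequency shifts: Counting, stability, and geometry," arXiv:2612.29997, 2026.

[7] O. Regev and A. Vijayaraghavan, "On learning mixtures of well-separated Gaussians," in *Proc. IEEE Symp. Found. Comput. Sci.*, 2017.

[8] M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey, and M. Zaheer, "A Fourier approach to mixture learning," in *Adv. Neural Inf. Process. Syst.*, 2022.

[9] A. E. Ingham, "Some trigonometrical inequalities with applications to the theory of series," *Math. Z.*, vol. 41, 1936.

[10] E. P. Wigner and M. M. Yanase, "Information contents of distributions," *Proc. Nat. Acad. Sci. USA*, vol. 49, 1963.

[11] B. Kleiner, "A new proof of Gromov's theorem on groups of polynomial growth," *J. Amer. Math. Soc.*, vol. 23, 2010.

[12] N. Doss, Y. Wu, P. Yang, and H. H. Zhou, "Optimal estimation of high-dimensional Gaussian location mixtures," *Ann. Statist.*, vol. 51, 2023.

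[13] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge, U.K.: Cambridge Univ. Press, 1995.

[14] I. J. Schoenberg, "Metric spaces and completely monotone functions," *Ann. Math.*, vol. 39, 1938.

[15] A. Moitra and G. Valiant, "Settling the polynomial learnability of mixtures of Gaussians," in *Proc. IEEE Symp. Found. Comput. Sci.*, 2010.

[16] N. Aronszajn, "Theory of reproducing kernels," *Trans. Amer. Math. Soc.*, vol. 68, 1950.

[17] H. Ashtiani, S. Ben-David, N. J. A. Harvey, C. Liaw, A. Mehrabian, and Y. Plan, "Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes," *J. ACM*, vol. 67, no. 6, 2020.
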